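# WHAT THE LIPSCHITZ MATRIX ESTIMATES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hokanson and Constantine estimate the Lipschitz matrix of a function from samples by a trace-minimizing semidefinite program. We ask what this program returns for a ridge function when the number of parameters $m$ is large. For random samples we determine its limit at every sample size growing faster than $m$, including exponential sizes. The limit solves a low-dimensional program in which every constraint is relaxed by a nugget, supplied by the inactive parameters at an explicit price. This leads to a dichotomy for functions of a few coordinates of $[-1,1]^m$. If the profile has a unique maximizer and minimizer, and these are more than $\sqrt{2/3}$ apart, then $\Theta(m)$ samples place the leading eigenvector near the active subspace. If they are closer, exponentially many are needed, and we find the exponent for accurate recovery. No other unitarily invariant norm of the squared matrix removes the bias. A rank constraint or a paired design removes it with any superlinear number of samples.

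**Key words.** Lipschitz matrix, active subspace, ridge function, semidefinite programming, phase transition, design of computer experiments

**AMS subject classifications.** 26B35, 60F10, 62K05, 90C22

## 1. Introduction

Computer models often have many parameters of which only a few combinations matter. Hokanson and Constantine [5] proposed to expose this structure with a *Lipschitz matrix*: a matrix $L$ such that $|f(x)-f(x')|\le\|L(x-x')\|_2$ throughout the domain. Given samples at $x_1,\dots,x_M\in\mathbb R^m$, they estimate the squared Lipschitz matrix $H=L^\top L$ by a solution $\widehat H$ of

$$
\min_{H\succeq0}\ \operatorname{Tr}H\quad\text{such that}\quad|f(x_i)-f(x_j)|^2\le(x_i-x_j)^\top H(x_i-x_j)\quad\forall\, i,j.\tag{1.1}
$$

The dominant eigenvectors of $\widehat H$ then estimate the active subspace. Their evidence for convergence is a numerical experiment with six parameters.

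Suppose we add parameters that the model ignores. The exact Lipschitz matrix is simply padded with zeros. What happens to the estimate? More generally, what does (1.1) return for a ridge function

$$
f(x)=g(U^\top x),\qquad U\in\mathbb R^{m\times r},\quad U^\top U=I,\tag{1.2}
$$

when the profile $g:\Omega\subseteq\mathbb R^r\to\mathbb R$ is fixed and $m$ grows?

The answer depends on the spacing of the samples. In section 2 we show that the closest pairs are at squared distance about $sm$, where $s$ is an explicit function of $(\log M)/m$. On the cube, $s=2/3$ for every subexponential $M$. The matrix $(t/m)I$ has trace $t$ and negligible Frobenius norm, yet it adds at least about $st$ to the right side of every constraint. Borrowing a term from kriging, we call this a *nugget*. It suggests the $r$-dimensional program

$$
\nu(s):=\min_{A\succeq0,\ t\ge0}\ \operatorname{Tr}A+t\quad\text{such that}\quad|g(z)-g(z')|^2\le(z-z')^\top A(z-z')+st\quad\forall\, z,z'\in\Omega.\tag{1.3}
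$$

When $s=0$, this is the definition of the squared Lipschitz matrix of $g$. In section 3 we prove that (1.1) can do no better than (1.3), even when it has far more unknowns than samples. Moreover, $\widehat H$ approaches $UAU^\top$ for a minimizer $(A,t)$.

The minimizer may have $A=0$, and in section 4 we show when this happens. As an example, consider

$$
f:[-1,1]^m\to\mathbb R,\qquad f(x)=\frac{x_1}{1+\kappa x_1^2},\qquad\kappa\ge1.\tag{1.4}
$$

If $\kappa<6$, the leading eigenvector of $\widehat H$ finds the first coordinate axis to any fixed accuracy from $O(m)$ samples. If $\kappa>6$, accurate recovery takes exponentially many, about $1.2^m$ when $\kappa=25$. In that case, at every superlinear but subexponential sample size, $\widehat H$ has an exact null vector within $30^\circ$ of the only direction along which $f$ varies. In section 5 we consider how to remove the nugget.

To our knowledge, the solution of (1.1) has not previously been analyzed in high dimensions. The closest work is that of McWhirter, Mixon, and Villar [9] on SqueezeFit, a trace-minimizing program for labeled data with the additional constraint $H\preceq I$. They prove recovery of a planted projection when a signal-to-noise ratio is large enough, and our use of duality in subsection 4.2 is in the spirit of theirs. Here we identify the limit for an arbitrary Lipschitz profile, whether or not recovery succeeds. Jain, Mason, and Nowak [7] give generalization bounds for learning low-dimensional metrics, and Huang, Roberts, and Calliess [6] study the worst-case cost of estimating a scalar Lipschitz constant. The nugget is analogous to self-induced regularization in kernel methods [1, 4]. Other estimators of ridge directions have their own guarantees [3, 8, 12]; our lower bounds concern (1.1) only.

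## 2. Close Pairs of Random Samples

In this section we find how close the closest samples are, and show that there are many independent pairs that are nearly as close.

**2.1. Sampling Models.** The profile $g$ is a fixed nonconstant Lipschitz function. The samples are independent, with independent coordinates of law $\rho$. We consider three settings.

- **(A)** $\rho$ is uniform on $[-1,1]$, $U$ consists of the first $r$ columns of the identity, and $\Omega=[-1,1]^r$.
- **(B)** $\rho$ is uniform on $[-1,1]$, the largest row norm of $U$ tends to zero, and $\Omega=\mathbb R^r$.
- **(C)** $\rho$ is standard normal, $U$ is arbitrary, and $\Omega=\mathbb R^r$.

In (C) we may rotate so that $U$ is as in (A). Results hold in all three settings unless we say otherwise. Limits are taken along any sequence with

$$
m\to\infty,\qquad M/m\to\infty,\qquad(\log M)/m\to\alpha\in[0,\infty].\tag{2.1}
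$$

"With high probability" means with probability tending to one, and $\widehat H$ is any measurable choice of minimizer. We write $P=I-UU^\top$. Since $\operatorname{Lip}(g)^2UU^\top$ is feasible, $\operatorname{Tr}\widehat H$ is bounded by a constant.

**2.2. Spacing.** For independent $\xi,\xi'\sim\rho$ and $\beta\ge0$, put

$$
\Phi(\beta)=\mathbb E\,e^{-\beta(\xi-\xi')^2},\qquad J(u)=\sup_{\beta\ge0}\{-\beta u-\log\Phi(\beta)\}.
$$

Let $q_\beta$ be the law with density $e^{-\beta(\xi-\xi')^2}/\Phi(\beta)$ relative to $\rho\otimes\rho$, and let $s_\beta$ be the mean of $(\xi-\xi')^2$ under $q_\beta$. As $\beta$ grows, $s_\beta$ decreases continuously from $s_0$ to zero, where $s_0=2/3$ on the cube and $s_0=2$ in (C).

The supremum defining $J(s_\beta)$ is attained at $\beta$, so $J(s_\beta)$ is the relative entropy of $q_\beta$ with respect to $\rho\otimes\rho$. The function $J$ decreases continuously and strictly from $\infty$ to $0$ on $(0,s_0]$, and vanishes thereafter. In (C), $J(u)=\frac12(\frac u2-1-\log\frac u2)$ for $u\le2$.

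Define the *spacing* $s\in[0,s_0]$ by

$$
J(s)=2\alpha,\tag{2.2}
$$

with $s=0$ when $\alpha=\infty$. Let $\mu=m^{-1}\min_{i\ne j}\|x_i-x_j\|_2^2$. Chernoff's bound and a union bound give

$$
\Pr(\mu\le u)\le M^2e^{-mJ(u)},\qquad\text{and hence}\qquad\mu\ge s-o_P(1).\tag{2.3}
$$

**2.3. Independent Close Pairs.** Regard $Q_\beta=q_\beta^{\otimes m}$ as the law of a pair of points in $\mathbb R^m$. Call $\beta$ *admissible* if $\beta=0$ or $J(s_\beta)<2\alpha$. The infimum of $s_\beta$ over admissible $\beta$ is $s$, and the admissible values are bounded when $s>0$. The next proof adapts a truncation argument from importance sampling [2] to pairs.

**Lemma 2.1.** *Fix an admissible $\beta$. On an extension of the probability space there are $n$ independent pairs with law $Q_\beta$, where $n/m\to\infty$, such that with high probability all of their points belong to the sample.*

*Proof.* If $\beta=0$, pair off the samples. Otherwise fix $J(s_\beta)/2<a<a'<\alpha$, and set $N=\lceil e^{a'm}\rceil$ and $n=m^2$. For large $m$ the sample contains $n$ disjoint blocks of $2N$ points. Write one block as $y_1,\dots,y_N,y'_1,\dots,y'_N$.

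Let $W$ be the density of $Q_\beta$ relative to $Q_0$, and put $\overline W=N^{-2}\sum_{i,j}W(y_i,y'_j)$. Select the pair $(y_i,y'_j)$ with probability $W(y_i,y'_j)/(N^2\overline W)$. For a measurable set $E$ of pairs, let $\overline W_E$ be the same average with $W$ replaced by $W1_E$. The selected pair lies in $E$ with probability $\mathbb E[\overline W_E/\overline W]$, while $Q_\beta(E)=\mathbb E\,\overline W_E$. Thus its law is within $\mathbb E|\overline W-1|$ of $Q_\beta$ in total variation.

Let $W_1$ be the density of either marginal of $Q_\beta$ relative to $\rho^{\otimes m}$. Under $Q_\beta$, both $\log W$ and $\log W_1$ are sums of $m$ independent, identically distributed terms that are bounded above. For $W$ the terms have mean $J(s_\beta)$. For $W_1$ they have mean at most $J(s_\beta)/2$, because relative entropy with respect to a product measure is superadditive. By Chernoff's bound, the set

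$$
G=\{W(y,y')\le e^{2am},\ W_1(y)\le e^{am},\ W_1(y')\le e^{am}\}
$$

satisfies $Q_\beta(G^c)\le e^{-cm}$ for some $c>0$.

Terms of $\overline W_G$ that share no point are independent, so

$$
\operatorname{Var}\overline W_G\le\frac{\mathbb E[W^21_G]}{N^2}+\frac{2\,\mathbb E[W_1^2\,1_{\{W_1\le e^{am}\}}]}{N}\le\frac{e^{2am}}{N^2}+\frac{2e^{am}}{N}.
$$

Therefore $\mathbb E|\overline W-1|\le2Q_\beta(G^c)+(\operatorname{Var}\overline W_G)^{1/2}$ is exponentially small. Use a maximal coupling independently in each block, and take a union bound over the $m^2$ blocks. □

## 3. The Limiting Lipschitz Matrix

Every feasible point of (1.3) yields a feasible matrix for (1.1) with nearly the same cost. To prove the converse, we first pass from the sampled constraints to a fresh close pair, and then from that pair to all of $\Omega\times\Omega$.

**3.1. From the Samples to the Profile.** Fix $\beta$, draw $(y,y')\sim Q_\beta$, and put $d=y-y'$. The coordinates of $d$ are independent and symmetric, have variance $s_\beta$, and are subgaussian uniformly in $\beta$. For $B\succeq0$,

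$$
\mathbb E\,d^\top Bd=s_\beta\operatorname{Tr}B,\qquad\operatorname{Var}(d^\top Bd)=\operatorname{Var}(d_1^2)\sum_kB_{kk}^2+2s_\beta^2\sum_{k\ne l}B_{kl}^2.\tag{3.1}
$$

Measure the violation of a fresh constraint by

$$
R_\beta(H)=\mathbb E\min\big\{1,\ \big(|f(y)-f(y')|^2-d^\top Hd\big)_+\big\}.
$$

The following is a standard generalization argument; compare [7].

**Lemma 3.1.** *Consider $n$ independent pairs with law $Q_\beta$, where $n/m\to\infty$. If a random matrix $H\succeq0$ has trace at most a constant $T$ and satisfies their $n$ constraints with high probability, then $R_\beta(H)\to0$ in probability.*

*Proof.* Let $d^{(1)},\dots,d^{(n)}$ be the differences. Let $R_{\beta,n}$ be the empirical version of $R_\beta$, which vanishes when the constraints hold. Each of its terms is a $1$-Lipschitz function of $d^{(k)\top}Hd^{(k)}$. With independent random signs $\varepsilon_k$, symmetrization and contraction [10, Lemmas 26.2 and 26.9] give

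$$
\mathbb E\sup_{H\succeq0,\ \operatorname{Tr}H\le T}\big(R_\beta(H)-R_{\beta,n}(H)\big)\le2T\,\mathbb E\Big\|\frac1n\sum_k\varepsilon_kd^{(k)}d^{(k)\top}\Big\|_2.
$$

After centering and removing the signs, the last expectation is at most

$$
2\,\mathbb E\Big\|\frac1n\sum_kd^{(k)}d^{(k)\top}-s_\beta I\Big\|_2+\frac{s_\beta}{\sqrt n}.
$$

This is $O(\sqrt{m/n})$ by the covariance estimate for subgaussian vectors [11, Thm. 4.7.1]. □

**Lemma 3.2.** *Let $H_m\succeq0$ be deterministic, with $\operatorname{Tr}H_m\le T$ and $R_\beta(H_m)\to0$. Put $B_m=PH_mP$. Suppose that $U^\top H_mU\to A$ and that $\chi_m=d^\top B_md$ converges in law to $\chi$. Then*

$$
|g(z)-g(z')|^2\le(z-z')^\top A(z-z')+\operatorname{ess\,inf}\chi\qquad\forall\,z,z'\in\Omega.
$$

*Proof.* With $h=U^\top d$ and $\zeta_m=U^\top H_mPd$,

$$
d^\top H_md=h^\top(U^\top H_mU)h+2h^\top\zeta_m+\chi_m.
$$

Second moments are bounded, so along a subsequence $(U^\top y,U^\top y',\zeta_m,\chi_m)$ converges in law to some $(Z,Z',\zeta,\chi)$. The support of $(Z,Z')$ is $\Omega\times\Omega$. Indeed, its law is $q_\beta^{\otimes r}$ in (A) and (C), and is a nondegenerate Gaussian in (B) by Lindeberg's theorem.

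We claim that $(Z,Z')$ is independent of $(\zeta,\chi)$. In (A) and (C) the corresponding variables depend on disjoint coordinates, so only (B) needs an argument.

Fix $K$ and let $(\lambda_k,v_k)$ be the ordered eigenpairs of $B_m$. Since $\sum_{k>K}\lambda_k^2\le T^2/K$, formula (3.1) shows that $\chi_m$ equals $\sum_{k\le K}\lambda_k(v_k^\top d)^2$, up to a bounded deterministic constant and an $L^2$ error of order $K^{-1/2}$. As $K$ is arbitrary, it suffices to show that $V^\top d$ is asymptotically independent of $(U^\top y,U^\top y')$, where

$$
V=\big[\,PH_mU,\ \sqrt{\lambda_1}v_1,\ \dots,\ \sqrt{\lambda_K}v_K\,\big],\qquad\|V\|_F=O(1),\qquad U^\top V=0.
$$

Let $\gamma^2\to0$ be the largest row norm of $U$, and let $S$ index the rows of $V$ with norm exceeding $\gamma$. Then $|S|=O(\gamma^{-2})$, so $\|U_S\|_F^2\le|S|\gamma^4\to0$. The coordinates in $S$ therefore contribute negligibly to $(U^\top y,U^\top y')$, and they are independent of the remaining coordinates.

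The remaining coordinates contribute independent centered summands of size $O(\gamma)$ to $(U^\top y,U^\top y',V^\top d)$. By Lindeberg's theorem, every subsequential limit of their sum is Gaussian. The covariances of the first two blocks with the third are constant multiples of

$$
U_{S^c}^\top V_{S^c}=-U_S^\top V_S\to0.
$$

This proves the claim.

The integrand of $R_\beta$ is bounded and continuous, so almost surely

$$
|g(Z)-g(Z')|^2\le(Z-Z')^\top A(Z-Z')+2(Z-Z')^\top\zeta+\chi.
$$

By independence and continuity, this holds for every $(z,z')\in\Omega\times\Omega$ and every point in the support of $(\zeta,\chi)$. Since $d$ and $-d$ have the same law, that support is invariant under $\zeta\mapsto-\zeta$. Average the two inequalities and take the infimum over the support. □

**3.2. Limit Theorem.** Let $\mathcal A(s)$ be the set of minimizers of (1.3). It is nonempty and compact.

**Theorem 3.3.** *Under (2.1), with $s$ given by (2.2),*

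$$
\min_{(A,t)\in\mathcal A(s)}\|\widehat H-UAU^\top\|_F\to0\qquad\text{and}\qquad\operatorname{Tr}\widehat H\to\nu(s)\qquad\text{in probability.}
$$

*Proof.* If $(A,t)\in\mathcal A(s)$, then $UAU^\top+\frac{st}{\mu m}I$ is feasible for (1.1). By (2.3), $\operatorname{Tr}\widehat H\le\nu(s)+o_P(1)$.

Choose admissible $\beta_1,\beta_2,\dots$ with $s_{\beta_k}\to s$. Lemmas 2.1 and 3.1 give $R_{\beta_k}(\widehat H)\to0$ in probability for each $k$. Every subsequence has a further subsequence on which these countably many statements, and the trace bound, hold almost surely. Fix such an outcome, put $B=P\widehat HP$, and consider any subsequence on which

$$
U^\top\widehat HU\to A,\qquad\operatorname{Tr}B\to t,\qquad\|B\|_F\to b.
$$

Then $\operatorname{Tr}A+t\le\nu(s)$. Positive semidefiniteness gives

$$
\|U^\top\widehat HP\|_F^2\le\operatorname{Tr}(U^\top\widehat HU)\,\|B\|_2,\tag{3.2}
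$$

so it suffices to show that $(A,t)\in\mathcal A(s)$ and $b=0$.

Fix $\beta=\beta_k$ and let $\chi$ be a subsequential limit in law of $d^\top Bd$. Minkowski's inequality in an eigenbasis of $B$ bounds every moment of $d^\top Bd$ uniformly. Hence (3.1) gives $\mathbb E\chi=s_\beta t$, and $X=\chi-\mathbb E\chi$ satisfies $\mathbb EX^2\ge cb^2$ and $\mathbb EX^4\le C$. By Hölder's inequality,

$$
s_\beta t-\operatorname{ess\,inf}\chi\ \ge\ \tfrac12\mathbb E|X|\ \ge\ \frac{(\mathbb EX^2)^{3/2}}{2\sqrt C}\ \ge\ c'b^3,\tag{3.3}
$$

where $c'>0$ is uniform over bounded $\beta$.

Suppose $s>0$, so that the $\beta_k$ are bounded. Apply Lemma 3.2 and let $k\to\infty$. Since $\chi\ge0$, we find that $(A,\,t-c'b^3/s)$ is feasible for (1.3). Its cost is at most $\nu(s)-c'b^3/s$, so $b=0$ and $(A,t)$ is a minimizer.

If $s=0$, use only $\operatorname{ess\,inf}\chi\le s_{\beta_k}t\to0$. Then $(A,0)$ is feasible, which forces $t=0$, hence $b=0$, and $(A,0)\in\mathcal A(0)$. □

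**3.3. Examples.** For a one-dimensional profile, the limit has a closed form. Let $\psi$ be the least concave nondecreasing function on $[0,\infty)$ such that $|g(z)-g(z')|^2\le\psi((z-z')^2)$ on $\Omega\times\Omega$.

**Corollary 3.4.** *If $r=1$ and $s>0$, then $\operatorname{Tr}\widehat H\to\psi(s)/s$ in probability. If $\psi$ is differentiable at $s$, then also $\|\widehat H-\psi'(s)UU^\top\|_F\to0$ in probability.*

*Proof.* A pair $(A,t)$ is feasible exactly when the line $u\mapsto Au+st$ lies above $\psi$. Its cost is the height of this line at $s$, divided by $s$. The minimizers are therefore the supporting lines at $s$. □

For $g=\tanh$ in (C), the exact squared Lipschitz matrix is $UU^\top$ and $\psi(u)=4\tanh^2(\sqrt u/2)$. Whenever $\alpha=0$, the leading eigenvalue of $\widehat H$ tends to $\psi'(2)\approx0.54$. Since $\psi'(s)=1-s/3+O(s^2)$, reducing the bias to a small $\epsilon$ takes $(\Theta(1)/\epsilon)^{m/4}$ samples.

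The nugget can also help. Consider the corrugated roof $g(z)=5z_1+\sin(10\pi z_2)$ in (A). Its exact Lipschitz matrix favors the uninformative second coordinate, which is corrected in [5, subsec. 3.4] with a tolerance chosen by hand.

Writing $h=z-z'$, we have $|g(z)-g(z')|\le5|h_1|+2$, with equality attainable for every $h_1\in[-2,2]$ when $h_2=\pm0.1$. Averaging the constraints at $h=(\sqrt s,\pm0.1)$ gives

$$
(5\sqrt s+2)^2\le s(A_{11}+t)+0.01A_{22}.
$$

Equality holds at the feasible point $A=\operatorname{diag}(25+10/\sqrt s,\,0)$, $st=4+10\sqrt s$. For $s>0.01$, every minimizer therefore has $A_{22}=0$, and tangency as in Corollary 3.4 determines $A_{11}$. Since $e^{J(0.01)/2}\approx2.24$, the program (1.1) discards the oscillation on its own for all superlinear $M\le2.2^m$.

## 4. Dimension Reduction

A biased estimate is still useful if its leading eigenvector is correct, and we now determine when this is so. Throughout this section we assume that $g$ has *simple extrema*: every maximizing sequence converges to one point $z_+$, and every minimizing sequence to one point $z_-$. In (A) this just means that the maximizer and minimizer are unique. Put

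$$
\omega=g(z_+)-g(z_-),\qquad w=z_+-z_-,\qquad\delta=\|w\|_2.
$$

The assumption implies that $z-z'$ is close to $\pm w$ whenever $|g(z)-g(z')|$ is close to $\omega$.

**4.1. Eigenvalues.** The distance $\delta$ decides whether any eigenvalue survives in the limit.

**Theorem 4.1.** *The following limits hold in probability.*

1. *If $\delta^2>s$, then $\lambda_1(\widehat H)\ge c-o_P(1)$ for some $c>0$, and $\|U^\top v\|_2\to1$ uniformly over the leading unit eigenvectors $v$.*
2. *If $\delta^2<s$, then $\|\widehat H\|_F\to0$ and $\operatorname{Tr}\widehat H\to\omega^2/s$.*

*Proof.* For the first part we show that no minimizer has $A=0$. This is clear when $s=0$. When $s>0$, the least cost with $A=0$ is $\omega^2/s$. Choose $s<\delta_1^2<\delta^2$, and choose $\eta\in(0,\omega^2)$ such that $|g(z)-g(z')|^2>\omega^2-\eta$ implies $|w^\top(z-z')|\ge\delta\delta_1$. Then

$$
A=\frac{\eta\,ww^\top}{\delta^2\delta_1^2},\qquad t=\frac{\omega^2-\eta}{s}
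$$

is feasible and costs $\omega^2/s-\eta(1/s-1/\delta_1^2)<\omega^2/s$.

By compactness, $\lambda_1(A)\ge c>0$ on $\mathcal A(s)$. The claim now follows from Theorem 3.3, because

$$
\lambda_1(\widehat H)\|Pv\|_2=\|P\widehat Hv\|_2\le\|\widehat H-UAU^\top\|_F.
$$

For the second part, the constraint at $(z_+,z_-)$ gives

$$
\omega^2\le\delta^2\operatorname{Tr}A+st\le s(\operatorname{Tr}A+t).
$$

The last inequality is strict unless $A=0$. Hence $\mathcal A(s)=\{(0,\omega^2/s)\}$, and Theorem 3.3 applies. □

**4.2. Nullspace.** A matrix with small eigenvalues could still have an accurate leading eigenvector. The dual of (1.1) rules this out. Let $\Pi$ be the orthogonal projector onto the range of $\widehat H$.

**Theorem 4.2.** *Suppose $\delta^2<s$. In setting (A), and also in setting (C) when $m^2\le M\le\exp(m^{1/4})$,*

$$
U^\top\Pi U\preceq\frac{ww^\top}{s}+o_P(1)\,I.\tag{4.1}
$$

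Thus every unit eigenvector with a nonzero eigenvalue has $\|U^\top v\|_2^2\le\delta^2/s+o_P(1)$. Moreover, $\widehat H$ is singular with high probability, and the $r-1$ active directions orthogonal to $Uw$ lie asymptotically in its nullspace.

*Proof.* Put $d_{ij}=x_i-x_j$, $h_{ij}=U^\top d_{ij}$, and $c_{ij}=|f(x_i)-f(x_j)|^2\le\omega^2$. A large multiple of $I$ is strictly feasible for (1.1). By strong duality there are weights $\pi_{ij}\ge0$ with

$$
Y:=\sum_{i<j}\pi_{ij}d_{ij}d_{ij}^\top\preceq I,\qquad\sum_{i<j}\pi_{ij}c_{ij}=\operatorname{Tr}\widehat H,\qquad(I-Y)\widehat H=0.
$$

The positive semidefinite matrix $Y$ acts as the identity on the range of $\widehat H$, so $\Pi\preceq Y$. Taking the trace of $Y\preceq I$ gives $\sum\pi_{ij}\le1/\mu$. Consequently

$$
0\le\Gamma:=\sum_{i<j}\pi_{ij}(\omega^2-c_{ij})\le\frac{\omega^2}{\mu}-\operatorname{Tr}\widehat H.\tag{4.2}
$$

Given $\tau>0$, choose $\eta>0$ so that $c_{ij}>\omega^2-\eta$ implies $h_{ij}h_{ij}^\top\preceq ww^\top+\tau I$. The other pairs have total weight at most $\Gamma/\eta$. With $\Delta=\max\|h_{ij}\|_2^2$, we obtain

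$$
U^\top\Pi U\preceq\frac{ww^\top+\tau I}{\mu}+\frac{\Gamma\Delta}{\eta}I.
$$

It remains to show that $\Gamma\Delta\to0$ in probability. In (A) we have $\Delta\le4r$, and $\Gamma\to0$ by (2.3), (4.2), and Theorem 4.1.

In (C), put $\ell=\log M$, so that $\Delta=O_P(\ell)$. Here $s=2$. Since $J(2-\epsilon)\ge\epsilon^2/16$, the bound (2.3) gives $\mu\ge2-O_P(\sqrt{\ell/m})$.

With high probability we can form $n\ge cM\ell^{-2r}$ disjoint pairs whose active coordinates lie within $\ell^{-2}$ of $z_+$ and $z_-$, respectively. Choose them using only the active coordinates. The inactive parts of their differences are then independent $N(0,2P)$ vectors. These have empirical mean of norm $O_P(\sqrt{m/n})$, and empirical second moment within $O_P(\sqrt{m/n})$ of $2P$ in the spectral norm.

Since $M\ge m^2$, we have $\sqrt{m/n}=O(\ell^{-2})$. The average of $dd^\top$ over these pairs is therefore

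$$
Uww^\top U^\top+2P+O_P(\ell^{-2})\preceq\big(2+O_P(\ell^{-2})\big)I.
$$

Averaging their constraints gives $\operatorname{Tr}\widehat H\ge\omega^2/2-O_P(\ell^{-2})$. By (4.2), $\Gamma\Delta=O_P(\ell^{-1}+\sqrt{\ell^3/m})\to0$. □

**4.3. Sample Complexity.** For $0<\eta<1$, say that the estimate *succeeds* if every leading unit eigenvector satisfies $\|U^\top v\|_2^2\ge1-\eta$. Let $M_\eta(m)$ be the least sample size from which onward the probability of success is at least $1/2$.

**Theorem 4.3.** *In setting (A), if $\delta^2>2/3$, then $M_\eta(m)=\Theta(m)$. If $\delta^2<2/3$, then*

$$
\frac12J\Big(\frac{\delta^2}{1-\eta}\Big)\le\liminf_{m\to\infty}\frac{\log M_\eta(m)}m\le\limsup_{m\to\infty}\frac{\log M_\eta(m)}m\le\frac12J(\delta^2).
$$

*Both bounds tend to the positive number $J(\delta^2)/2$ as $\eta\to0$.*

*Proof.* Suppose either upper bound failed. Then there would be a sequence of pairs $(m,M)$ with success probability below $1/2$. Along it, $M/m\to\infty$ in the first case, and $\liminf(\log M)/m>J(\delta^2)/2$ in the second. A subsequence satisfies (2.1) with $s<\delta^2$, contradicting Theorem 4.1.

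For the exponential lower bound, take $M=\lceil e^{\alpha m}\rceil$ with $0<2\alpha<J(\delta^2/(1-\eta))$. Then $\delta^2/s<1-\eta$, so the success probability tends to zero by Theorem 4.2.

For the linear lower bound, let $\Pi_0$ project onto the span of the samples. The relation $\Pi\preceq Y$ holds for every $M$, and shows that this span contains the range of $\widehat H$. For $m>r$, success therefore requires $\operatorname{Tr}(U^\top\Pi_0U)\ge1-\eta$. By symmetry among the coordinates, this trace has mean at most $rM/m$. Markov's inequality gives $M_\eta(m)\ge(1-\eta)m/(2r)$. □

In (1.4) we have $\delta^2=4/\kappa$, which gives the threshold $\kappa=6$. For $\kappa=25$ we have $e^{J(0.16)/2}\approx1.21$. When $\alpha=0$, the bound in (4.1) is $0.24$, which is less than $\sin^2 30^\circ$.

## 5. Removing the Nugget

The choice of the trace in (1.1) is a convention, as is the choice of independent samples. In this section we vary both.

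**5.1. Other Norms.** Any unitarily invariant norm, scaled to equal one on rank-one projectors, lies between $\lambda_1(H)$ and $\operatorname{Tr}H$ for $H\succeq0$. Such a norm can only make the nugget cheaper.

**Proposition 5.1.** *Suppose $g$ has simple extrema and $s>0$. If $\widetilde H$ minimizes a unitarily invariant norm under the constraints of (1.1), then $\lambda_1(\widetilde H)\le\omega^2/s+o_P(1)$. If it minimizes $\operatorname{Tr}H^p$ for a fixed $p>1$, then $\lambda_1(\widetilde H)\to0$ in probability.*

*Proof.* The matrix $\omega^2I/(\mu m)$ is feasible. Its trace is $\omega^2/\mu$, and its Schatten $p$-norm is $m^{1/p-1}\omega^2/\mu$. Apply (2.3). □

Every squared Lipschitz matrix of $g$ has an eigenvalue of at least $\omega^2/\delta^2$. Hence none of these estimates is consistent when $\delta^2<s$.

**5.2. Rank Constraints and Concave Objectives.** Rank constraints are discouraged in [5, subsec. 2.3], because finite data admit a feasible rank-one matrix in almost every direction. The next theorem shows that these spurious matrices do not minimize the trace once $M/m$ is large.

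**Theorem 5.2.** *Let $\widetilde H$ minimize $\operatorname{Tr}H^p$ under the constraints of (1.1). Assume either that $0<p<1$, or that $p=1$ and we also impose $\operatorname{rank}H\le k$ for a fixed $k\ge r$. Let $\mathcal A_p$ be the set of minimizers of $\operatorname{Tr}A^p$ among the squared Lipschitz matrices of $g$. If $M/m\to\infty$, then*

$$
\min_{A\in\mathcal A_p}\Big(\|\widetilde H-UAU^\top\|_F+|\operatorname{Tr}\widetilde H-\operatorname{Tr}A|\Big)\to0\quad\text{in probability.}
$$

*Proof.* Let $\nu_p$ be the minimum for $g$. Then $\operatorname{Tr}\widetilde H^p\le\nu_p$, so $\operatorname{Tr}\widetilde H\le T:=\nu_p^{1/p}$. Take $\beta=0$. Arguing along subsequences as in Theorem 3.3, we may assume the hypotheses of Lemma 3.2, with $B=P\widetilde HP$.

By interlacing, $\lambda_j(B)\le(\nu_p/j)^{1/p}$, and in the rank-constrained case $\lambda_j(B)=0$ for $j>k$. In either case $\sum_{j>K}\lambda_j(B)\to0$ uniformly in $m$ as $K\to\infty$.

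Fix $\eta>0$. By Markov's inequality, for a suitable $K$ the following two bounds hold together with probability at least $1/2$. The component of $B^{1/2}y$ in the first $K$ eigendirections has norm at most $2\sqrt T$, and the remaining component has norm at most $\eta$. This region can be partitioned into $N$ cells of diameter at most $3\eta$, with $N$ independent of $m$.

Since $y$ and $y'$ are independent when $\beta=0$, the Cauchy–Schwarz inequality shows that their images share a cell with probability at least $1/(4N)$. Thus $\Pr(\chi\le9\eta^2)>0$ for every $\eta$, and $\operatorname{ess\,inf}\chi=0$.

By Lemma 3.2, the limit $A$ is a squared Lipschitz matrix of $g$, so $\operatorname{Tr}A^p\ge\nu_p\ge\operatorname{Tr}\widetilde H^p$. Interlacing also gives $\lambda_j(\widetilde H)\ge\lambda_j(A)-o(1)$ for $j\le r$. Together these force $A\in\mathcal A_p$, $\lambda_j(\widetilde H)\to\lambda_j(A)$ for $j\le r$, and $\sum_{j>r}\lambda_j(\widetilde H)^p\to0$. Hence $\operatorname{Tr}B\to0$, and (3.2) completes the proof. □

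The trace is thus the critical member of the family $\operatorname{Tr}H^p$. For a profile with simple extrema and $\alpha<\infty$, smaller exponents are consistent and larger exponents lose every eigenvalue.

**5.3. Paired Designs.** We can instead keep the convex program and change the samples. Exponentially many samples were needed only to supply close pairs. Such pairs can be drawn directly from $Q_\beta$, one coordinate at a time, without knowing $U$.

**Theorem 5.3.** *For every $\eta>0$ there is a $\beta$, independent of $m$, with the following property. If the samples include $n$ independent pairs from $Q_\beta$, where $n/m\to\infty$, then with high probability*

$$
\min_{(A,0)\in\mathcal A(0)}\Big(\|\widehat H-UAU^\top\|_F+|\operatorname{Tr}\widehat H-\operatorname{Tr}A|\Big)\le\eta.
$$

*Proof.* We always have $\operatorname{Tr}\widehat H\le\nu(0)$. Argue along subsequences as before. By Lemmas 3.1 and 3.2 and the bound $\operatorname{ess\,inf}\chi\le s_\beta t$, each limit $(A,t)$ of $(U^\top\widehat HU,\operatorname{Tr}P\widehat HP)$ is feasible for (1.3) at spacing $s_\beta$ and costs at most $\nu(0)$. The sets of pairs with these two properties are compact, and they decrease to $\mathcal A(0)$ as $\beta\to\infty$. For large $\beta$, therefore, $A$ is close to a minimizer and $t$ is small. The remaining blocks are controlled by $\|P\widehat HP\|_F\le\operatorname{Tr}P\widehat HP$ and (3.2). □

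These pairs are about $\sqrt{s_\beta m}$ apart, which on the cube is a fixed fraction of the diameter. No differentiability of $g$ is required.

## 6. Discussion

For a ridge function of many parameters, the program (1.1) estimates the solution of (1.3) at the spacing of the samples. This spacing does not shrink until the sample size is exponential. Before then the eigenvalues can be badly biased, and the accuracy of the leading eigenvector is governed by the distance between the extrema of the profile. A design intended for estimating the Lipschitz matrix should therefore contain close pairs, although the designs that exploit a known Lipschitz matrix [5, sec. 5] keep their points apart.

Several cases remain open. We have not determined the limit when $M/m$ stays bounded, or the behavior of the leading eigenvector when $\delta^2=s$. Theorems 3.3 and 4.1 hold in all three settings, but we have not proved (4.1) in setting (B) or for all Gaussian sample sizes. We also do not know whether the left side of (4.1) tends to zero, which would make the exponent in Theorem 4.3 exact for each fixed $\eta$. Finally, Theorem 5.2 concerns global minimizers of nonconvex programs, and does not provide an efficient way to compute them.
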